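\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Pk}{\mathbb P_{n,k}}
\newcommand{\Pkc}{\mathbb P_{n,-k}}
\newcommand{\Rm}{\mathbb R_m}
\newcommand{\I}{\mathbb I}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{A Short Proof of Asymptotic Inference for Risk-Score-Weighted Group Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treatment effects in a high-risk population can be estimated by weighting each individual by a fitted probability of belonging to it. Zhang, Zhao, Zeng and Wang introduced such a risk-score-weighted (RSW) estimator and proved its asymptotic normality by linearizing its stages one after another. We give a shorter, self-contained proof. An exact identity writes the estimation error as a consistently estimated vector times one cross-fitted average, in which the fitted regression coefficient does not appear. It then suffices to compute the population mean of that average. The same calculation covers internally and externally estimated risk scores. It needs two moments instead of more than four, and one derivative of the basis instead of two. We also prove that the original variance estimators are consistent. For an external score this uses a second moment in the reference population, and an example shows that this condition cannot be omitted.
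\end{abstract}

\section{Introduction}

Studies of dementia prevention often concern people at high risk of disease. That population may be small, and the measurements that define it may be missing from the cohort in which treatment is studied. \citet{Zhang2026} address both problems by replacing the indicator of high risk with its conditional probability.

Let $A\in\{0,1\}$ be a treatment, $Y(a)$ the potential outcomes, $H$ the indicator of high risk, and $Z$ a subgroup label with finitely many values. For a fixed subgroup $z$, the estimand is
\[
\psi=E\{Y(1)-Y(0)\mid H=1,\ Z=z\}.
\]
In Setting~I, $H$ is recorded in the analysis sample. In Setting~II, it is recorded only in an independent reference sample. In either case the RSW estimator fits a risk score, regresses a doubly robust signal on a basis in that score, and takes a score-weighted mean of the fitted values.

The main result of \citet[Theorems~1 and~2]{Zhang2026} is that this estimator is asymptotically linear and normal, with a consistent plug-in variance estimator. Their proof, the only one we know, uses stacked estimating equations \citep{Newey1994}. It establishes consistency, removes the error in the signal, expands empirical averages in the score coefficient, and then linearizes the regression and the weighted mean in turn. Related theory treats projections of orthogonal signals on observed regressors \citep{Semenova2021} and three-step estimators with generated regressors \citep{Hahn2013,Escanciano2023}.

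The tools used below are classical. An average of least-squares predictions is a weighted average of the responses \citep[see][]{Chattopadhyay2023,BrunsSmith2023}. The effect of an estimated parameter on an average can be read from its population mean \citep{Randles1982,vdVW2007}. Under sample splitting, a conditional variance bound justifies this (\citealp{Chernozhukov2018}; \citealp[Lemma~1]{Kennedy2022}). The doubly robust signal comes from \citet{Robins1994}, and the product form of its bias is standard. We prove what we need of each.

This paper (i) eliminates the regression stage by an exact identity, so that one population calculation replaces the successive expansions in both settings; (ii) obtains the same influence functions under weaker moment and smoothness conditions; and (iii) proves variance consistency by the continuous mapping theorem. One qualification concerns the variance estimator in Setting~II. We assume for it that the score features have a second moment in the reference population, whereas \citet{Zhang2026} state their moment condition for the analysis population only. Appendix~\ref{app:example} shows that the claim is false if no condition is added.

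\section{Methods}

The analysis sample consists of $n$ independent copies of $(Y,A,X,Z,H)$ with law $P$, where $X$ holds the baseline covariates and $H$ is hidden in Setting~II. The reference sample is independent of it and consists of $m$ independent copies of $(X,Z,H)$ with law $R$. We write $Pg$ and $Rg$ for integrals, with any fitted quantities in $g$ held fixed, and $\Pn g$ and $\Rm g$ for sample means. The $L_2(P)$ norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Put
\[
G=\I(Z=z),\qquad W=P(H=1\mid X,Z),\qquad \tau=E\{Y(1)-Y(0)\mid W,Z\},
\]
and let $\pi_a=P(A=a\mid X,Z)$ and $\mu_a=E(Y\mid A=a,X,Z)$.

\subsection{Identification and assumptions}

The causal assumptions are those of \citet{Zhang2026}.
\textbf{(A1) Consistency:} $Y=Y(A)$.
\textbf{(A2) Unconfoundedness:} each $Y(a)$ is independent of $A$ given $(X,Z)$.
\textbf{(A3) Positivity:} $\pi_0,\pi_1\ge\epsilon$ for a constant $\epsilon>0$.
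\textbf{(A4) Treatment-effect sufficiency:} $P(H=1,Z=z)>0$ and $E\{Y(1)-Y(0)\mid H,W,Z\}=\tau$.

Under (A1)--(A3), the doubly robust signal
\begin{equation}
\Gamma=\sum_{a=0}^1(2a-1)\Bigl\{\mu_a+\frac{\I(A=a)}{\pi_a}(Y-\mu_a)\Bigr\}
\label{eq:signal}
\end{equation}
has conditional mean $\mu_1-\mu_0$ given $(X,Z)$, and hence conditional mean $\tau$ given $(W,Z)$. For a prespecified basis $b(Z,w)$, write $b=b(Z,W)$ and
\[
q=P(GW),\qquad c=P(GWb),\qquad Q=P(bb^\top),\qquad \beta_0=Q^{-1}P(b\Gamma).
\]
If projection on the basis preserves the risk-weighted mean of $\tau$, then $\psi=c^\top\beta_0/q$ (Appendix~\ref{app:ident}).

\subsection{Cross-fitted estimator}

The score model is $W_\alpha=\expit(r^\top\alpha)$, with features $r=r(X,Z)$. Independently of the data, the analysis sample is split into a fixed number $K\ge2$ of balanced folds, of sizes $n_k$ with $n_k/n\to1/K$. Let $\Pk$ and $\Pkc$ denote means over fold $k$ and over its complement. The \emph{training data} for fold $k$ are that complement and, in Setting~II, the reference sample.

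The training data yield a coefficient $\wh\alpha_k$ and functions $\wh\mu_0,\wh\mu_1,\wh\pi_1$ and $\wh\pi_0=1-\wh\pi_1$ of $(X,Z)$. These functions may use the fitted score as a feature. In Setting~II, every $\wh\alpha_k$ equals one reference-sample estimate $\wh\alpha$. On fold $k$, set $\wh W=W_{\wh\alpha_k}$ and $\wh b=b(Z,\wh W)$, and let $\wh\Gamma$ be \eqref{eq:signal} with the fitted functions inserted. With
\[
\wh q=\Pn(G\wh W),\qquad \wh c=\Pn(G\wh W\wh b),\qquad
\wh Q=\Pn(\wh b\,\wh b^\top),\qquad \wh\beta=\wh Q^{-1}\Pn(\wh b\,\wh\Gamma),
\]
the RSW estimator is $\wh\psi=\wh c^\top\wh\beta/\wh q$.

\subsection{Inference}

Suppressing the argument $Z$ of $f$, define
\[
f(w,\gamma)=
\begin{pmatrix}
Gw\{b(Z,w)^\top\beta_0-\psi\}\\[2pt]
b(Z,w)\{\gamma-b(Z,w)^\top\beta_0\}
\end{pmatrix},
\qquad
\lambda=\frac1q\begin{pmatrix}1\\ Q^{-1}c\end{pmatrix},
\]
and
\[
L=P\{\partial_wf(W,\Gamma)\,W(1-W)r^\top\},\qquad
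J=E\{W(1-W)rr^\top\},\qquad \xi=J^{-1}r(H-W).
\]
The expectation in $J$ is under $P$ in Setting~I and under $R$ in Setting~II. The influence function has two parts,
\[
\phi=\lambda^\top f(W,\Gamma),\qquad \chi=\lambda^\top L\xi .
\]
Their plug-in estimates $\wh\phi$ and $\wh\chi$ replace $W,\Gamma,\beta_0,\psi$ by $\wh W,\wh\Gamma,\wh\beta,\wh\psi$, and $P,R$ by $\Pn,\Rm$, throughout. The same rule defines $\wh\lambda$, $\wh L$ and $\wh J$.

These are the influence functions of \citet{Zhang2026}. In their notation $f(W,\Gamma)$ stacks $\phi_\psi$ over $\phi_\beta$, $L$ stacks $A_{31}$ over $A_{21}$, and $(A_{11},A_{22},A_{33},A_{32})=(-J,-Q,-q,c^\top)$. Thus $\mathrm{IF}_{\psi,\mathrm I}=\phi+\chi$, $\mathrm{IF}^A_{\psi,\mathrm{II}}=\phi$ and $\mathrm{IF}^R_{\psi,\mathrm{II}}=\chi$. The same equalities hold with hats.

\begin{theorem}[Inference under Setting I]
\label{thm:one}
Assume (A1)--(A4) and conditions (B1)--(B5) of Appendix~\ref{app:conditions}. Then
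\[
\sqrt n(\wh\psi-\psi)=\sqrt n\,\Pn(\phi+\chi)+o_p(1)\rightsquigarrow N(0,V),
\qquad V=P(\phi+\chi)^2,
\]
and $\wh V=\Pn(\wh\phi+\wh\chi)^2\to_pV$. If $V>0$, Wald intervals with standard error $(\wh V/n)^{1/2}$ have asymptotically nominal coverage.
\end{theorem}

\begin{theorem}[Inference under Setting II]
\label{thm:two}
Assume (A1)--(A4) and (B1)--(B5), with (B3) in its reference-sample form, and let $n/m\to\kappa\in(0,\infty)$. Then
\[
\wh\psi-\psi=\Pn\phi+\Rm\chi+o_p(n^{-1/2}+m^{-1/2}).
\]
If $V_A=P\phi^2$ and $V_R=R\chi^2$ are not both zero, then
\[
(\wh\psi-\psi)/(V_A/n+V_R/m)^{1/2}\rightsquigarrow N(0,1).
\]
Moreover $\wh V_A=\Pn\wh\phi^2\to_pV_A$. If $R|r|^2<\infty$, then also $\wh V_R=\Rm\wh\chi^2\to_pV_R$, so that $(\wh V_A/n+\wh V_R/m)^{1/2}$ may serve as the standard error in the last display and in Wald intervals.
\end{theorem}

When the score is known, the terms involving $\chi$ and $V_R$ are dropped.

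\section{Discussion}

The proof in Appendix~\ref{app:theory} rests on the identity
\[
\wh\psi-\psi=\wh\lambda^\top\Pn f(\wh W,\wh\Gamma).
\]
The vector $\wh\lambda$ only has to converge. The function $f$ contains the true values $\beta_0$ and $\psi$, so on each fold the average consists of conditionally independent terms. Three parts of the original argument therefore drop out: the preliminary consistency proof for $\wh\beta$ and $\wh\psi$, the Taylor expansion of empirical averages, and the successive linearization of the two estimating equations. The errors in the score and in the signal are handled by one variance bound, and only a deterministic function is expanded. We keep from \citet{Zhang2026} the identification argument, the product bound for the bias, and the count of training samples containing each observation.

The argument has the same scope as the original in other respects. It is pointwise in $P$, the dimensions of $b$ and $r$ are fixed, and the score model must be correct.

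\appendix

\section{Theoretical results}
\label{app:theory}

\subsection{Regularity conditions}
\label{app:conditions}

\paragraph{B1 (moments)} $PY^2<\infty$ and $P|r|^2<\infty$.

\paragraph{B2 (nuisance rates)} For each fold and $a=0,1$, we have $\wh\pi_a\ge\epsilon$, the errors $\|\wh\mu_a-\mu_a\|$ and $\|\wh\pi_a-\pi_a\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.

\paragraph{B3 (score model)} The dimension of $r$ is fixed, $W=W_{\alpha_0}$, and $J$ is finite and positive definite. In Setting~I, $\wh\alpha_k-\alpha_0=\Pkc\xi+o_p(n^{-1/2})$ for each $k$. In Setting~II, the score is transportable, so that $R(H=1\mid X,Z)=W_{\alpha_0}$ as well, and $\wh\alpha-\alpha_0=\Rm\xi+o_p(m^{-1/2})$.

\paragraph{B4 (basis)} The dimension of $b$ is fixed, $b$ and $\partial_wb$ are bounded and continuous in $w\in(0,1)$, and $Q$ is nonsingular.

\paragraph{B5 (target compatibility)} $P\{GW(b^\top\beta_0-\tau)\}=0$.

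\medskip
These conditions follow from those of \citet{Zhang2026}, who require moments of order greater than four in (B1) and a bounded second derivative in (B4). Since $\xi$ has mean zero and covariance $J^{-1}$, (B3) gives $\wh\alpha_k-\alpha_0=O_p(n^{-1/2})$ in both theorems.

\subsection{Risk-weighted representation}
\label{app:ident}

Because $E(H\mid W,Z)=W$, we have $q=P(GH)>0$. By (A4) and (B5),
\begin{equation}
q\psi=E[GH\{Y(1)-Y(0)\}]=P(GH\tau)=P(GW\tau)=c^\top\beta_0 .
\label{eq:ident}
\end{equation}
Together with the definition of $\beta_0$, this says that $Pf(W,\Gamma)=0$.

\subsection{Cross-fitted averages}

Suppose that on fold $k$ a function $\wh g$ equals $\wh g_k$, which is determined by the training data for that fold. Say that $\wh g$ \emph{converges} to a fixed $g\in L_2(P)$ if $\delta_k=\wh g_k-g$ satisfies $\|\delta_k\|=o_p(1)$ for every $k$. If $\wh g$ and $\wh h$ converge to $g$ and $h$, then
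\begin{align}
\Pk\wh g_k&=\Pk g+P(\wh g_k-g)+o_p(n^{-1/2}),\label{eq:split}\\
\Pn(\wh g\,\wh h)&\to_pP(gh).\label{eq:lln}
\end{align}
Indeed, given the training data, both $n_k\{(\Pk-P)\delta_k\}^2$ and $\Pk\delta_k^2$ have mean at most $\|\delta_k\|^2$. By Markov's inequality, each exceeds $t>0$ with probability at most $E\min(1,\|\delta_k\|^2/t)\to0$. The first bound is \eqref{eq:split}. The second gives \eqref{eq:lln} by Cauchy--Schwarz and the law of large numbers.

Convergence is preserved by sums. It is also preserved by multiplication with a convergent factor $\wh u$ bounded by a constant $C$, since for every $t>0$
\[
\|\wh u_k\wh g_k-ug\|\le C\|\wh g_k-g\|+t\|\wh u_k-u\|+2C\|g\,\I(|g|>t)\|.
\]
Now $\epsilon P\mu_a^2\le PY^2<\infty$, so (A3) and (B2) show that $\wh\mu_a$ and the bounded factor $1/\wh\pi_a$ converge. Hence $\wh\Gamma$ converges to $\Gamma$. If $u(Z,w)$ is bounded and continuous in $w$, dominated convergence makes $\alpha\mapsto u(Z,W_\alpha)$ continuous into $L_2(P)$, so $u(Z,\wh W)$ converges too. Thus, for every such $u$ and every coordinate $r_l$ of $r$, the functions
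\begin{equation}
u(Z,\wh W),\qquad u(Z,\wh W)\wh\Gamma,\qquad u(Z,\wh W)r_l,\qquad u(Z,\wh W)Hr_l
\label{eq:list}
\end{equation}
converge to their versions without hats. In particular, $f(\wh W,\wh\Gamma)$ converges to $f(W,\Gamma)$ in each coordinate.

\subsection{Proof of the Setting I inference theorem}

\paragraph{Step 1: Exact identity}
By \eqref{eq:lln}, $(\wh q,\wh c,\wh Q)\to_p(q,c,Q)$. So $\wh\psi$ and $\wh\lambda$ are defined with probability tending to one, and $\wh\lambda\to_p\lambda$. Directly from the definitions,
\begin{equation}
\wh\lambda^\top\Pn f(\wh W,\wh\Gamma)
=\frac1{\wh q}\begin{pmatrix}1&\wh c^\top\wh Q^{-1}\end{pmatrix}
\begin{pmatrix}\wh c^\top\beta_0-\wh q\psi\\[2pt] \wh Q(\wh\beta-\beta_0)\end{pmatrix}
=\wh\psi-\psi .
\label{eq:exact}
\end{equation}

\paragraph{Step 2: Population mean}
Fix a fold $k$ and hold its training data fixed. By \eqref{eq:signal},
\[
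E(\wh\Gamma-\Gamma\mid X,Z)=\sum_{a=0}^1(2a-1)\,\frac{(\wh\pi_a-\pi_a)(\wh\mu_a-\mu_a)}{\wh\pi_a}.
\]
Since $\wh b$ is a bounded function of $(X,Z)$, Cauchy--Schwarz and (B2) give $P\{\wh b(\wh\Gamma-\Gamma)\}=o_p(n^{-1/2})$.

Let $M(\alpha)=Pf(W_\alpha,\Gamma)$, so that $M(\alpha_0)=0$. The $\alpha$-derivative of the integrand is bounded by a constant multiple of $(1+|\Gamma|)|r|$, which is integrable. Hence $M$ is differentiable at $\alpha_0$ with derivative $L$, and
\[
Pf(\wh W,\wh\Gamma)=M(\wh\alpha_k)+o_p(n^{-1/2})=L(\wh\alpha_k-\alpha_0)+o_p(n^{-1/2}).
\]
Insert this in \eqref{eq:split} and average over the folds. Then \eqref{eq:exact} becomes
\[
\wh\psi-\psi=\wh\lambda^\top\Bigl\{\Pn f(W,\Gamma)+L\sum_k\frac{n_k}n(\wh\alpha_k-\alpha_0)+o_p(n^{-1/2})\Bigr\}.
\]
The expression in braces is $O_p(n^{-1/2})$ and $\wh\lambda\to_p\lambda$, so in both settings
\begin{equation}
\wh\psi-\psi=\Pn\phi+\lambda^\top L\sum_k\frac{n_k}n(\wh\alpha_k-\alpha_0)+o_p(n^{-1/2}).
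\label{eq:master}
\end{equation}

\paragraph{Step 3: Averaging the score estimates}
Each observation is left out of exactly one training sample, so
\[
\Pn\xi=\sum_k\frac{n-n_k}{(K-1)n}\,\Pkc\xi .
\]
These weights and the weights $n_k/n$ all tend to $1/K$, and $\Pkc\xi=O_p(n^{-1/2})$. By (B3), the sum in \eqref{eq:master} is therefore $\Pn\xi+o_p(n^{-1/2})$. This proves the expansion. The central limit theorem applies because $\phi+\chi$ is centered and square integrable.

\paragraph{Step 4: Variance consistency}
Each coordinate of $f(\wh W,\wh\Gamma)$, $\partial_wf(\wh W,\wh\Gamma)$, $\wh W(1-\wh W)r$ and $r(H-\wh W)$ is a linear combination of functions in \eqref{eq:list}, in which $(\beta_0,\psi)$ enters affinely and only through the coefficients. It follows that $\wh\beta,\wh\psi,\wh\lambda,\wh L,\wh J$ and, on expanding the square, $\wh V$ are fixed rational functions of finitely many averages $\Pn(\wh g\,\wh h)$ with $\wh g,\wh h$ from \eqref{eq:list}. The denominators are products of powers of $\wh q$, $\det\wh Q$ and $\det\wh J$, whose limits are nonzero. By \eqref{eq:ident}, the same rational functions evaluated at the limits $P(gh)$ give $\beta_0,\psi,\lambda,L,J$ and $V$. Thus \eqref{eq:lln} and the continuous mapping theorem yield $\wh V\to_pV$. Coverage follows from Slutsky's theorem. \hfill$\square$

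\subsection{Proof of the Setting II inference theorem}

Now the sum in \eqref{eq:master} is $\wh\alpha-\alpha_0=\Rm\xi+o_p(m^{-1/2})$, which proves the expansion. (For a known score the sum is zero.) The two samples are independent, so $\sqrt n(\wh\psi-\psi)\rightsquigarrow N(0,V_A+\kappa V_R)$, and the standardized limit follows.

Step~4 shows that $\wh\lambda$, $\wh L$ and $\wh V_A$ are consistent. With $v=J^{-1}L^\top\lambda$ and its plug-in estimate $\wh v$,
\[
V_R=v^\top Jv,\qquad \wh V_R=\wh v^\top\wh\Sigma\,\wh v,\qquad \wh\Sigma=\Rm\{(H-\wh W)^2rr^\top\}.
\]
On the event $|\wh\alpha-\alpha_0|\le t$, replacing $\wh W$ by $W$ changes $\wh J$ and $\wh\Sigma$ by at most $2\,\Rm\{|r|^2\min(1,t|r|)\}$ in norm. If $R|r|^2<\infty$, the mean of this bound tends to zero as $t\downarrow0$. Markov's inequality and the law of large numbers then show that both matrices tend to $J$ in probability. Hence $\wh V_R\to_pV_R$. \hfill$\square$

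\section{The moment condition in the reference population}
\label{app:example}

This appendix is not used in the proofs. It gives an example that satisfies the hypotheses listed for Theorem~2 of \citet{Zhang2026} but has $R|r|^2=\infty$ and an inconsistent $\wh V_R$. The score estimator in the example has the required linear expansion, although it is not the maximum likelihood estimator.

There is one subgroup, and $X=(T,S)$, where $S$ is a fair sign independent of $T$. Take $r=(T,ST^2)^\top$ and $\alpha_0=(1,0)^\top$, so that $W=\expit(T)$. Let $t_j=2^{3^j}$ for $j\ge1$.

In the reference population, $T=t_j$ with probability $2^{-j}$. Since $W(1-W)\le e^{-T}$, the matrix $J$ is finite, and it is diagonal and positive definite. Set $\wh\alpha=\alpha_0+\Rm\xi$.

In the analysis population, $T=t_1$, treatment is an independent fair coin, and $Y(a)=aS$. Use the true $\mu_a,\pi_a$ and the basis $b(Z,w)=w$. Then $\Gamma=S$ and $\tau=\psi=\beta_0=0$, and all conditions on this population hold with bounded variables. Also $V_A=1$ and $L^\top\lambda=(0,\{1-\expit(t_1)\}t_1^2)^\top$, so the second coordinate $v_2$ of $v$ is positive.

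Let $n=m=t_j^4$ with $j\to\infty$, and write $\wh\alpha=(a_1,a_2)^\top$. Then $a_1\to_p1$, and $t_j^2a_2$ has a nondegenerate normal limit. As $t_{j+1}=t_j^3$, we get $t_j|a_2|\to_p0$ and $t_{j+1}|a_2|\to_p\infty$. With probability tending to one, therefore,
\[
|r^\top\wh\alpha|=T|a_1+STa_2|\ge T/2
\]
at every support point, and so $\wh W(1-\wh W)\le e^{-T/2}$. Since $e^{-T/2}|r|^2\to0$ as $T\to\infty$, the matrix $\wh W(1-\wh W)rr^\top$ tends in probability to $W(1-W)rr^\top$ uniformly on the support. Hence $\wh J\to_pJ$ and $\wh v\to_pv$.

Each of the two cells $\{T=t_{j+1},\,S=\pm1,\,H=1\}$ has probability at least $2^{-j-3}$, and $m2^{-j}\to\infty$. With probability tending to one, both cells contain a reference observation, and $\wh W<1/2$ in the cell with $Sa_2<0$. That observation alone gives
\[
\wh V_R\ge\frac{(\wh v^\top r)^2}{4m}=\{v_2^2/4+o_p(1)\}\,t_j^{8}\to_p\infty,
\]
whereas $V_R=v^\top Jv$ is finite.

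\end{document}
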